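# How small an attack exploits benign overfitting? The optimal radius in every $\ell_p$ norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Sanyal, Dokania, Kanade and Torr showed that if the data concentrate on balls of radius $\rho$, then every classifier that fits random label noise can be attacked at radius $2\rho$. The later improvement by Paleka and Sanyal keeps the factor $2$. We determine the optimal factor. In $\ell_p$ with $1<p<\infty$ it is $\lambda_p=\max\{2^{1/p},2^{1-1/p}\}$, which is $\sqrt2$ for the Euclidean norm. The sample size that forces vulnerability at radius $\lambda\rho$ is independent of the dimension for $\lambda>\lambda_p$, linear in the dimension at $\lambda=\lambda_p$, and exponential for $\lambda<\lambda_p$. For $\ell_1$ and $\ell_\infty$ the factor $2$ cannot be improved. The upper bounds follow from a stronger, pointwise statement that needs no assumption on the distribution: almost all test points can be attacked with a perturbation at most $\lambda$ times their own distance to the nearest centre. The critical case rests on an $\ell_p$ version of Rankin's bound for obtuse sets of vectors.

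## 1 Introduction

A model can fit mislabelled training points and still have small test error. Sanyal et al. [1] showed that such a model pays in adversarial error. Their main theorem concerns a finite set $\zeta$ of centres whose $\rho$-balls each contain a single class, each have mass at least $c_2/|\zeta|$, and together have mass at least $c_1$. If labels are flipped with probability $\eta$ and the sample size satisfies

$$m\ge \frac{|\zeta|}{\eta c_2}\log\frac{|\zeta|}{\delta},\tag{1}$$

then with probability $1-\delta$ every interpolating classifier has adversarial error at least $c_1$ at radius $2\rho$.

Paleka and Sanyal [2] removed the assumptions on the individual balls. If a set $C$ of mass $\mu(C)$ is covered by $N$ balls of radius $\rho$, then $\frac{8N}{\eta\mu(C)}\log\frac{2N}{\delta}$ samples force adversarial error $\mu(C)/4$, again at radius $2\rho$.

In both proofs the factor $2$ comes from the triangle inequality, and in high dimension it is expensive. Suppose that the data are uniform on $N$ well-separated Euclidean balls of radius $\rho$ in $\mathbb R^d$, and that the attacker has budget $1.5\rho$. Both theorems must then use balls of radius $0.75\rho$, so they ask for at least of order $N(4/3)^d/\eta$ samples. We show that $O(N/\eta)$ samples suffice, for every distribution on these balls.

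**Summary of Theoretical Contributions**

1. For $1<p<\infty$, the radius $2\rho$ can be replaced by $\lambda\rho$ for any $\lambda>\lambda_p$, at an arbitrarily small loss in the error. The sample size involves no dimension, no $c_2$ and no $\log|\zeta|$ (Theorem 1).
2. The guarantee holds point by point, with a budget proportional to each test point's distance from the centres. Up to a logarithmic factor, it holds for all choices of centres at once (Theorem 2).
3. The constant $\lambda_p$ is optimal. The necessary and sufficient sample size passes from dimension-free to linear to exponential as $\lambda$ decreases through $\lambda_p$ (Theorems 3 and 4).

The results are theoretical, and we report no experiments. Complete proofs are in Appendix A.

## 2 Theoretical Setting

Fix a norm on $\mathbb R^d$, and write $B_\rho(s)$ for the closed ball of radius $\rho$ around $s$. Let $\mu$ be a Borel probability measure, $\mathcal Y$ a finite set of at least two labels, and $c:\mathbb R^d\to\mathcal Y$ a Borel target classifier.

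The training inputs $x_1,\dots,x_m$ are i.i.d. from $\mu$. Independently of everything else, each index is *corrupted* with probability $\eta\in(0,1]$. A corrupted index receives some label $y_i\ne c(x_i)$, and every other index receives $y_i=c(x_i)$. An *interpolator* is any function $f$ with $f(x_i)=y_i$ for all $i$. Throughout, $\delta\in(0,1)$ and logarithms are natural.

**Definition 1 (Natural and adversarial error).** The natural error of $f$ is $\mu\{x:f(x)\neq c(x)\}$. Its adversarial error at radius $\gamma$ is

$$\mathcal R_\gamma(f)=\mu\{x:\ f(z)\ne c(x)\text{ for some }z\in B_\gamma(x)\}.$$

Our lower bounds on $\mathcal R_\gamma$ exhibit a Borel set of vulnerable points, so $f$ need not be measurable.

### 2.1 Overfitting label noise at a smaller radius

For $1<p<\infty$ and $\lambda_p\le\lambda\le2$, put

$$
\lambda_p=\max\{2^{1/p},2^{1-1/p}\}<2,\qquad
k_p(\lambda)=\begin{cases}\left\lceil\dfrac{2^p-\lambda_p^p}{\lambda^p-\lambda_p^p}\right\rceil&\text{if }\lambda>\lambda_p,\\[2ex] 10d&\text{if }\lambda=\lambda_p.\end{cases}
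$$

For example, $k_p(2)=1$ and $k_2(3/2)=8$.

**Theorem 1.** *Use the $\ell_p$ norm with $1<p<\infty$, and let $\lambda_p\le\lambda\le2$. Let $\zeta\subset\mathbb R^d$ be a nonempty finite set with $\mu\big(\bigcup_{s\in\zeta}B_\rho(s)\big)\ge c_1$, and suppose that $c$ is constant on each of these balls. If $\varepsilon>0$ and*

$$m\ \ge\ e\cdot\frac{k_p(\lambda)\,|\zeta|+\log(1/\delta)}{\eta\,\varepsilon},$$

*then with probability at least $1-\delta$ every interpolator $f$ satisfies*

$$\mathcal R_{\lambda\rho}(f)\ge c_1-\varepsilon .$$

*If $c$ is not assumed constant on the balls, the same holds with $|\mathcal Y|\,|\zeta|$ in place of $|\zeta|$.*

We make three comparisons with earlier work.

First, under the hypotheses of [1] and at its sample size (1), Theorem 1 applies with

$$\varepsilon=e\,c_2\left(\frac{k_p(\lambda)}{\log(|\zeta|/\delta)}+\frac1{|\zeta|}\right).$$

As $|\zeta|$ grows, the same sample therefore gives error $(1-o(1))c_1$ at radius $(\lambda_p+o(1))\rho$. Some loss in the error is unavoidable once $\lambda<2$, by Theorem 4.

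Second, the last sentence of the theorem strengthens the covering bound of [2]. The radius falls from $2\rho$ to $\lambda\rho$, the error rises from $\mu(C)/4$ to $\mu(C)-\varepsilon$, and the factor $\log N$ disappears.

Third, [2] compares random noise with a poisoner who places $N$ mislabelled points. It shows that random noise achieves half of the poisoner's error at twice the radius, with a logarithmic overhead in the sample size. Take $\zeta$ to be the poisoner's points. Then $O(N/\varepsilon)$ random flips achieve, at radius $\lambda\rho$, the whole mass of the poisoned $\rho$-balls up to $\varepsilon$. Here $\lambda>\lambda_p$, $\delta$ and $|\mathcal Y|$ are fixed.

### 2.2 An attack adapted to each test point

Theorem 1 gives all test points the same budget. In fact, points closer to a centre can be attacked with proportionally smaller perturbations.

A set of *labelled centres* is a nonempty finite set $\zeta\subset\mathbb R^d\times\mathcal Y$. With the convention $\min\emptyset=\infty$, define

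$$
\begin{aligned}
r_\zeta(x)&=\min\{\|x-s\|:\ (s,c(x))\in\zeta\},\\
D(x)&=\min\{\|x-x_i\|:\ i\text{ is corrupted and }c(x_i)=c(x)\}.
\end{aligned}
$$

If $i$ attains the second minimum, then every interpolator has $f(x_i)\neq c(x)$. So a perturbation of size $D(x)$ defeats all interpolators at $x$. The points where this attack costs more than $\lambda r_\zeta(x)$ form the set

$$U(\zeta,\lambda)=\{x:\ r_\zeta(x)<\infty\ \text{ and }\ D(x)>\lambda\, r_\zeta(x)\}.$$

For $\lambda\ge1$, let $K(\lambda)$ be the largest number of points in the closed unit ball whose pairwise distances all exceed $\lambda$. A volume comparison gives $K(\lambda)\le3^d$. Also $K(2)=1$, and $K(\lambda)\ge2$ for $\lambda<2$.

**Theorem 2.** *The following hold for every norm, every $\mu$ and every $c$.*

*(i) Fix labelled centres $\zeta$ and $\lambda\ge1$. With probability at least $1-\delta$,*

$$\mu\big(U(\zeta,\lambda)\big)\le e\cdot\frac{K(\lambda)|\zeta|+\log(1/\delta)}{\eta m}.$$

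*(ii) Suppose that $\eta m\ge1$. With probability at least $1-\delta$, simultaneously for all labelled centres $\zeta$ and all $\lambda\ge1$,*

$$\mu\big(U(\zeta,\lambda)\big)\le \frac{2K(\lambda)|\zeta|\log(\eta m/\delta)+1}{\eta m}.$$

Part (i) gives the conclusion of Theorem 1 for all radii $\rho$ on a single event, and it applies to distributions with unbounded support. In the Euclidean case, for instance, $O(N/(\eta\varepsilon))$ samples allow an attack on all but an $\varepsilon$ fraction of the data whose mean squared size is at most $2.01$ times the optimal $N$-means cost. Here $\delta$ and $|\mathcal Y|$ are fixed. In part (ii), the centres may be chosen after seeing the sample.

The difficulty is that the budget varies with the point, so a point may be able to reach another that cannot reach it back. The argument that greedily collects a separated subset of the sample then fails. We work instead with a directed graph on the training and test points, and use Dilworth's theorem to count the sets of points that no arrow leaves. This bounds every moment of $\mu(U)$.

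### 2.3 Where the threshold lies

Informally, the next result says that only boundedly many points of an $\ell_p$ ball can be pairwise farther apart than a fixed $\lambda>\lambda_p$, and only linearly many can be farther apart than $\lambda_p$ itself.

**Theorem 3.** *Use the $\ell_p$ norm on $\mathbb R^d$, with $1<p<\infty$.*

*(i) If $\lambda_p<\lambda\le2$, then $K(\lambda)\le k_p(\lambda)$. When $d\ge2^{k_p(\lambda)}$, equality holds for $p\le2$, and $K(\lambda)\ge k_p(\lambda)-1$ for $p>2$.*

*(ii) At the threshold, $d/2\le K(\lambda_p)\le10d$.*

*(iii) If $1\le\lambda<\lambda_p$ and $\sigma=1-(\lambda/\lambda_p)^p$, then $K(\lambda)\ge\exp\big(\tfrac12\sigma^2\lfloor\sigma d/3\rfloor\big)$.*

*Part (iii) also holds for $p=1$, with $\lambda_1=2$. For $p=\infty$, we have $K(\lambda)\ge2^d$ whenever $1\le\lambda<2$.*

Much of this statement is classical, as Section 3 explains. The part that needs a new argument is the upper bound in (ii) for $1<p<2$. There the natural kernel has infinite rank, so the linear algebra behind Rankin's Euclidean bound does not apply. We show instead that each coordinate can carry, on average, only a bounded part of the total mass of the vectors.

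The last theorem turns these packings into distributions on which robust interpolation is possible.

**Theorem 4.** *Fix any norm, $1\le\lambda<2$, $\rho>0$, $N\ge1$, $0<\varepsilon\le1/8$ and $\delta<1/2$. There exist $\mu$ and $c$ satisfying the hypotheses of [1] with $|\zeta|=N$ and $c_1=c_2=1$, for which the following holds. If*

$$1\le m\le\frac{K(\lambda)N+\log(1/\delta)}{40\,\eta\,\varepsilon},$$

*then with probability greater than $\delta$ some interpolator $h$ has natural error $0$ and $\mathcal R_{\lambda\rho}(h)\le1-2\varepsilon$.*

Theorems 2(i) and 4 match up to an absolute constant. Combining them with Theorem 3 gives the worst-case sample size needed to force error $c_1-\varepsilon$ at radius $\lambda\rho$, in high dimension.

| Norm and radius | Order of the sample size |
|---|---|
| $1<p<\infty$, $\ \lambda_p<\lambda<2$ | $\big(k_p(\lambda)N+\log\frac1\delta\big)/(\eta\varepsilon)$ |
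| $1<p<\infty$, $\ \lambda=\lambda_p$ | $\big(dN+\log\frac1\delta\big)/(\eta\varepsilon)$ |
| $1<p<\infty$, $\ 1\le\lambda<\lambda_p$ | $\big(e^{\Theta(d)}N+\log\frac1\delta\big)/(\eta\varepsilon)$ |
| $p\in\{1,\infty\}$, $\ 1\le\lambda<2$ | $\big(e^{\Theta(d)}N+\log\frac1\delta\big)/(\eta\varepsilon)$ |

The constants in the exponents depend on $p$ and $\lambda$. Among the $\ell_p$ norms, the factor $2$ of [1, 2] is thus optimal exactly for $\ell_1$ and $\ell_\infty$.

## 3 Related Work

Belkin, Hsu and Mitra [3] observed that interpolating noise makes adversarial examples asymptotically dense. The closest finite-sample results are [1, 2]. The attack that moves to a mislabelled training point, and the interpolator used in Theorem 4, both come from [1]. Paleka and Sanyal also give an example on the sphere that needs exponentially many samples, but it does not locate the critical radius. Hao and Zhang [4] and Peng and Yang [5] study the adversarial cost of interpolation mainly in regression. Bubeck and Sellke [6] bound the Lipschitz constant of interpolators in terms of model size.

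For a constant budget, $\mu(U)$ is a missing mass in a metric space. Berend and Kontorovich [7] bound its expectation by covering numbers, and Maurer [8] bounds it using separated subsets of the sample. The link between packings and missing mass at a fixed radius is therefore not ours. Theorem 2 concerns budgets that vary with the point. Its exchangeability step follows a standard pattern in learning theory [9], and its moment bound has the same form as those of the scenario approach [10].

The Euclidean case of Theorem 3(i) and (ii) is due to Rankin [11]. Packings of $\ell_p$ and $L_p$ balls were studied by Burlak, Rankin and Robertson [12] and by Wells and Williams [13], and $\lambda_p$ is the classical separation constant of $L_p[0,1]$. We claim no novelty for this constant or for the case $p\ge2$. Part (iii) is the Gilbert–Varshamov argument.

Keeping only the diagonal terms in Lemma 7 below gives the constant $n-2+2^{p-1}$, which appears in Amghibech's work on the $p$-Laplacian of the complete graph [14]. The kernels $\kappa$ and $g$ in that lemma are the covariances of fractional and sub-fractional Brownian motion [15]. We have not found the bound $K(\lambda_p)\le10d$ for $1<p<2$ in the literature.

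Finally, the unit ball of every $d$-dimensional normed space contains exponentially many points at pairwise distance above any fixed $\lambda<\sqrt2$. This is a result of Bourgain; see [16]. By Theorem 4, no norm has a threshold below the Euclidean one.

## 4 Conclusion

Fitting label noise forces vulnerability at $\lambda_p$ times the radius of the data clusters, and the guarantee adapts to each test point. Below this radius, the worst-case sample size is exponential in the dimension. A guarantee for much smaller perturbations at moderate sample sizes must therefore use more about the distribution or the model than the theorem of [1] assumes.

## Appendix A: Proofs for Section 2

### A.1 Proof of Theorem 2

**Lemma 5.** *Let $\lambda\ge1$ and $\|v-w\|>\lambda\max\{\|v\|,\|w\|\}$. Then $v$ and $w$ are nonzero, and $\big\|\frac v{\|v\|}-\frac w{\|w\|}\big\|>\lambda$.*

*Proof.* Assume that $\|v\|\ge\|w\|$. If $w=0$, the hypothesis reads $\|v\|>\lambda\|v\|$, which is false. The function $\phi(t)=\|v-tw\|$ is convex and satisfies $\phi(0)<\phi(1)$, so it is nondecreasing on $[1,\infty)$. Hence $\phi(\|v\|/\|w\|)\ge\phi(1)>\lambda\|v\|$. Divide by $\|v\|$. ∎

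Given $\zeta$ and $\lambda$, put $\alpha=K(\lambda)|\zeta|$ and $X_0=\{x:r_\zeta(x)<\infty\}$. For $x\in X_0$, write

$$x\to z\quad\text{if}\quad c(z)=c(x)\ \text{ and }\ \|x-z\|\le\lambda r_\zeta(x).$$

In that case $z\in X_0$ too. The set $U=U(\zeta,\lambda)$ consists of the points of $X_0$ that have no arrow to a corrupted training input.

**Lemma 6.** *For any $z_1,\dots,z_{\alpha+1}\in X_0$, there are indices $a\ne b$ with $z_a\to z_b$.*

*Proof.* Assign each $z_a$ to a nearest centre carrying the label $c(z_a)$. Some labelled centre $(s,y)$ receives $K(\lambda)+1$ indices. For these indices, put $v_a=z_a-s$, so that $\|v_a\|=r_\zeta(z_a)$.

If there were no arrows among them, each pair would satisfy $\|v_a-v_b\|>\lambda\max\{\|v_a\|,\|v_b\|\}$. Lemma 5 would then give $K(\lambda)+1$ unit vectors at pairwise distances above $\lambda$, a contradiction. ∎

*Proof of Theorem 2(i).* Fix an integer $t\ge1$, and condition on the number $M$ of corrupted indices. The corrupted inputs $z_1,\dots,z_M$ are i.i.d. from $\mu$. Draw $t$ further independent points $z_{M+1},\dots,z_{M+t}$ from $\mu$, and let $V=\{a:z_a\in X_0\}$.

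Call $T\subseteq V$ *closed* if there is no arrow $z_a\to z_b$ with $a\in T$ and $b\notin T$. The last $t$ points all lie in $U$ exactly when their indices form a closed set. By exchangeability,

$$\mathbb E\big[\mu(U)^t\mid M\big]=\frac{\mathbb E[\text{number of closed sets of size }t\mid M]}{\binom{M+t}{t}}.\tag{2}$$

We now count closed sets. Say that $b$ is reachable from $a$ if a path of arrows, possibly empty, leads from $z_a$ to $z_b$ through the points indexed by $V$. Define $a\preceq b$ if $b$ is reachable from $a$, and either $a$ is not reachable from $b$ or $a\le b$. This is a partial order on $V$, and two indices joined by an arrow are comparable.

By Lemma 6, every antichain has at most $\alpha$ elements. Dilworth's theorem [17] therefore partitions $V$ into $\alpha$ chains, some of which may be empty. A closed set is upward closed, so it meets each chain in a final segment, and it is determined by the lengths of these segments. Hence there are at most $\binom{\alpha+t-1}{t}$ closed sets of size $t$.

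Since $M\sim\mathrm{Bin}(m,\eta)$ and $\binom mj\big/\binom{j+t}t=\binom{m+t}{j+t}\big/\binom{m+t}t$, we have

$$\mathbb E\,\frac1{\binom{M+t}t}=\frac{1}{\eta^t\binom{m+t}t}\sum_{j=0}^m\binom{m+t}{j+t}\eta^{j+t}(1-\eta)^{m-j}\le\frac1{\eta^t\binom{m+t}t}.$$

Together with (2), this gives

$$\mathbb E\,\mu(U)^t\le\prod_{i=0}^{t-1}\frac{\alpha+i}{\eta(m+1+i)}\le\left(\frac{\alpha+t-1}{\eta m}\right)^t .$$

Take $t=\lceil\log(1/\delta)\rceil$, so that $t-1\le\log(1/\delta)$. By Markov's inequality, $\mu(U)$ exceeds $e(\alpha+\log(1/\delta))/(\eta m)$ with probability at most $e^{-t}\le\delta$. ∎

*Proof of Theorem 2(ii).* Put $u=\log(\eta m/\delta)/(\eta m)>0$ and

$$q(x)=\mu\{z:\ c(z)=c(x),\ \|z-x\|<D(x)\}.$$

This function does not depend on $\zeta$ or $\lambda$.

Fix $x$. If the class of $x$ has mass at most $u$, then $q(x)\le u$. Otherwise, let $R$ be the smallest radius at which the closed ball around $x$ meets that class in mass at least $u$. The open ball of radius $R$ meets the class in mass at most $u$, so $q(x)>u$ implies $D(x)>R$. In both cases,

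$$\mathbb P[q(x)>u]\le e^{-\eta um}=\frac{\delta}{\eta m}.$$

By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ we have $\mu\{q>u\}\le1/(\eta m)$.

Fix a sample for which this holds, and take any $\zeta$ and $\lambda$. Let $A=U(\zeta,\lambda)\cap\{q\le u\}$. It remains to show that $\mu(A)\le2\alpha u$, and we may assume that $\mu(A)>0$.

For $x\in A$ we have $\lambda r_\zeta(x)<D(x)$, so $\mu\{z:x\to z\}\le q(x)\le u$. Among $n$ independent points drawn from $\mu(\cdot\mid A)$, the expected number of arrows between distinct indices is therefore at most $n(n-1)u/\mu(A)$.

By Lemma 6, the underlying undirected graph has independence number at most $\alpha$. By Turán's theorem it has at least $\frac n2(\frac n\alpha-1)$ edges. Comparing the two bounds and letting $n\to\infty$ gives $\mu(A)\le2\alpha u$. ∎

### A.2 Proof of Theorem 3

For the upper bounds, take $n\ge2$ points $v_1,\dots,v_n$ of the unit ball at pairwise distances above $\lambda\ge\lambda_p$. By Lemma 5, we may assume that they are unit vectors.

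**Upper bounds for $p\ge2$.** Here $\lambda_p^p=2^{p-1}$. Let $\psi(t)=\operatorname{sgn}(t)|t|^{p/2}$ be the Mazur map. For real $s$ and $t$,

$$|s-t|^{p/2}\le2^{p/2-1}|\psi(s)-\psi(t)|.$$

For equal signs, this follows from superadditivity of $t\mapsto t^{p/2}$ on $[0,\infty)$. For opposite signs, it follows from convexity.

Applying $\psi$ coordinatewise gives Euclidean unit vectors $w_a$ with

$$\lambda^p<2^{p-2}\|w_a-w_b\|_2^2=2^{p-1}(1-\langle w_a,w_b\rangle)\qquad(a\neq b).$$

Thus $\langle w_a,w_b\rangle<-\tau$, where $\tau=\lambda^p/2^{p-1}-1$.

If $\tau>0$, then $0\le\|\sum_aw_a\|_2^2<n-n(n-1)\tau$, so $n\le\lceil1/\tau\rceil=k_p(\lambda)$. If $\tau=0$, the vectors have pairwise negative inner products. There are at most $d+1$ such vectors in $\mathbb R^d$ [11].

**Upper bounds for $1<p<2$.** Here $\lambda_p^p=2$. Put

$$\theta=2-2^{p-1}\in(0,1),\qquad \kappa(s,t)=\tfrac12\big(|s|^p+|t|^p-|s-t|^p\big).$$

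The kernel $\kappa$ is positive semidefinite. Indeed, $|t|^p$ is a positive multiple of $\int_0^\infty(1-\cos t\omega)\,\omega^{-1-p}d\omega$. Hence $\kappa(s,t)$ is a positive multiple of

$$\int_0^\infty\big[(1-\cos s\omega)(1-\cos t\omega)+\sin s\omega\,\sin t\omega\big]\,\omega^{-1-p}\,d\omega .$$

**Lemma 7.** *For real numbers $t_1,\dots,t_n$,*

$$\sum_{a<b}|t_a-t_b|^p\le n\sum_a|t_a|^p-\theta\sum_{(a,b):\,t_at_b>0}\min\{|t_a|,|t_b|\}^p .$$

*The last sum is over ordered pairs and includes $a=b$.*

*Proof.* We have $\sum_{a,b}\kappa(t_a,t_b)=n\sum_a|t_a|^p-\sum_{a<b}|t_a-t_b|^p$, so it suffices to bound this sum from below. Terms in which $t_a$ or $t_b$ is zero vanish.

For $s,t\ge0$, define $\beta(s,t)=-\kappa(s,-t)=\frac12((s+t)^p-s^p-t^p)$. Integrating the identity

$$(s+t)^{p-2}=\frac1{\Gamma(2-p)}\int_0^\infty e^{-(s+t)\omega}\omega^{1-p}d\omega$$

in $s$ and in $t$ gives

$$\beta(s,t)=\frac{p(p-1)}{2\Gamma(2-p)}\int_0^\infty(1-e^{-s\omega})(1-e^{-t\omega})\,\omega^{-1-p}d\omega .$$

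So $\beta$ is positive semidefinite, and $\sum_{a,b}\operatorname{sgn}(t_at_b)\,\beta(|t_a|,|t_b|)\ge0$. Subtract this sum from $\sum_{a,b}\kappa(t_a,t_b)$. The terms with opposite signs cancel, leaving

$$\sum_{a,b}\kappa(t_a,t_b)\ge\sum_{t_at_b>0}g(|t_a|,|t_b|),\qquad g(s,t)=s^p+t^p-\frac{(s+t)^p+|s-t|^p}2 .$$

For $s\ge t>0$, concavity of $s\mapsto s^{p-1}$ gives

$$\partial_sg=p\Big(s^{p-1}-\tfrac12\big[(s+t)^{p-1}+(s-t)^{p-1}\big]\Big)\ge0 .$$

Hence $g(s,t)\ge g(t,t)=\theta t^p$. Since $g$ is symmetric, the lemma follows. ∎

Write $u_{aj}=|v_{aj}|^p\in[0,1]$, so that $\sum_{a,j}u_{aj}=n$. Apply Lemma 7 in each coordinate and add the results:

$$\binom n2\lambda^p<n^2-\theta Q,\qquad\text{where}\quad Q=\sum_{j=1}^d\ \sum_{(a,b):\,v_{aj}v_{bj}>0}\min\{u_{aj},u_{bj}\}.\tag{3}$$

*The case $\lambda>\lambda_p$.* The terms with $a=b$ give $Q\ge n$. Then (3) yields

$$(n-1)(\lambda^p-2)<2-2\theta=2^p-2,$$

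and so $n\le k_p(\lambda)$.

*The case $\lambda=\lambda_p$.* Now (3) says that $\theta Q<n$. Split the nonzero entries $v_{aj}$ into $2d$ groups according to their coordinate $j$ and their sign. For a group $H$, let $S_H$ be the sum of its values $u_{aj}<\theta$, and let $L_H$ be the sum of its values $u_{aj}\ge\theta$. Then $n=\sum_H(S_H+L_H)$. We bound the small and large entries separately.

For $0\le u,u'<\theta$ we have $\theta\min\{u,u'\}\ge uu'$. By the Cauchy–Schwarz inequality,

$$n>\theta Q\ge\sum_HS_H^2\ge\frac1{2d}\Big(\sum_HS_H\Big)^2 .\tag{4}$$

For the large entries, let $G^{(j)}$ be the positive semidefinite matrix $(\kappa(v_{aj},v_{bj}))_{a,b}$, and put $G=\sum_jG^{(j)}$. Then $G_{aa}=1$, and $G_{ab}=1-\frac12\|v_a-v_b\|_p^p<0$ for $a\ne b$. Consequently, every vector $w$ with nonnegative entries satisfies

$$w^\top G^{(j)}w\le w^\top Gw\le\|w\|_2^2 .\tag{5}$$

Consider $s\ge t>0$ with $\theta\le t^p\le s^p\le1$. Since $(s-t)^p\le s^{p-1}(s-t)$,

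$$\kappa(s,t)\ge\tfrac12s^{p-1}t=\tfrac12(st)^{p/2}\left(\frac{t^p}{s^p}\right)^{1/p-1/2}\ge\tfrac12(st)^{p/2}\,\theta^{1/p-1/2}.$$

Convexity gives $2^{p-1}\le p$ on $[1,2]$, so $\theta\ge2-p$ and $\frac1p-\frac12\le\frac\theta2$. Hence

$$\theta^{1/p-1/2}\ge\theta^{\theta/2}\ge e^{-1/(2e)}>\tfrac45,$$

and therefore $\kappa(s,t)\ge\frac25(st)^{p/2}$. The same bound holds for $\kappa(-s,-t)=\kappa(s,t)$.

Let $H$ be a group in coordinate $j$. Apply (5) with $w_a=\sqrt{u_{aj}}$ for the large entries of $H$, and $w_a=0$ otherwise. This gives $\frac25L_H^2\le L_H$, so $L_H\le\frac52$. Combining this with (4), we obtain

$$n\le5d+\sqrt{2dn}.$$

If $n\ge10d$, the right side is at most $(\frac12+\frac1{\sqrt5})n<n$, a contradiction. Thus $n<10d$.

**Lower bounds in (i).** Write $k=k_p(\lambda)$. We may assume that $k\ge2$. Each construction is padded with zero coordinates if necessary.

For $p\le2$, index the coordinates by the pairs $a<b$ in $\{1,\dots,k\}$. In coordinate $(a,b)$, give $v_a$ the value $(k-1)^{-1/p}$, give $v_b$ the opposite value, and give all other vectors the value $0$. These $k$ unit vectors satisfy

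$$\|v_a-v_b\|_p^p=\frac{2^p+2(k-2)}{k-1}=2+\frac{2^p-2}{k-1}>\lambda^p .$$

For $p>2$, let $n$ be the largest even number not exceeding $k$. Index the coordinates by the subsets of $\{1,\dots,n\}$ of size $n/2$. Let $v_a$ be the normalized sign vector that records whether each subset contains $a$. Two such vectors differ in a fraction $\frac n{2(n-1)}$ of the coordinates, so

$$\|v_a-v_b\|_p^p=2^{p-1}\frac n{n-1}>\lambda^p .$$

Both constructions use at most $2^k$ coordinates.

**Lower bound in (ii).** For $p\ge2$, let $n$ be the largest power of two not exceeding $d+1$, so that $n>d/2$. Take Sylvester's Hadamard matrix of order $n$, delete its constant column, and normalize the rows. The $p$-th powers of their distances equal $2^{p-1}n/(n-1)>\lambda_p^p$.

For $1<p<2$, take the $d$ vectors $e_a-t(1,\dots,1)$. Their pairwise distances equal $2^{1/p}$. The $p$-th power of their norm is $(1-t)^p+(d-1)t^p$, which is less than $1$ for small $t>0$. Rescaling them to unit length makes the distances exceed $2^{1/p}$.

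**Part (iii).** For $p\ge2$, two vectors in $\{\pm d^{-1/p}\}^d$ are at distance above $\lambda$ when they differ in more than $(1-\sigma)d/2$ coordinates. By Hoeffding's inequality, each vector rules out at most a fraction $e^{-\sigma^2d/2}$ of this set. Greedy selection therefore gives at least $e^{\sigma^2d/2}$ points.

For $1\le p<2$, put $b=\lceil2/\sigma\rceil\le3/\sigma$ and $\ell=\lfloor d/b\rfloor\ge\lfloor\sigma d/3\rfloor$. We may assume that $\ell\ge1$. Encode a word in $\{1,\dots,b\}^\ell$ by $\ell$ blocks of length $b$, each containing a single entry $\ell^{-1/p}$ at the position given by the corresponding letter.

Two of these unit vectors are at distance above $\lambda$ when the words agree in fewer than $\sigma\ell$ places. The number of agreements with a uniformly random word is binomial with mean at most $\sigma\ell/2$. Hoeffding's inequality and greedy selection give at least $e^{\sigma^2\ell/2}$ points.

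For $p=\infty$, take the $2^d$ vertices of the cube. ∎

### A.3 Proof of Theorem 1

Label each centre with the value of $c$ on its ball. If $c$ is not assumed constant on the balls, use each centre once with every label. In either case, $r_\zeta(x)\le\rho$ on the union of the balls.

Theorem 3 gives $K(\lambda)\le k_p(\lambda)$. By Theorem 2(i), with probability at least $1-\delta$ we have $\mu(U(\zeta,\lambda))\le\varepsilon$. Every point $x$ of the union outside $U(\zeta,\lambda)$ satisfies $D(x)\le\lambda\rho$, so it is vulnerable at radius $\lambda\rho$ for every interpolator. These points have mass at least $c_1-\varepsilon$. ∎

### A.4 Proof of Theorem 4

Write $K=K(\lambda)\ge2$, and take $K$ points of the unit ball at pairwise distances above $\lambda$. Because the inequalities are strict, we can enlarge these points to Borel subsets $V_1,\dots,V_K$ of the unit ball, each of positive volume, such that points in different sets are still at distance above $\lambda$.

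Choose centres $s_1,\dots,s_N$ at pairwise distances above $6\rho$, and label them arbitrarily. Let $c$ return the label of the nearest centre, breaking ties by index. Then $c$ is constant on each $B_{3\rho}(s_i)$.

Call the sets $s_i+\rho V_a$ *cells*. Give each cell with $a=1$ mass $(1-4\varepsilon)/N$. Call the other $J=N(K-1)\ge KN/2$ cells *light*, and give each of them mass $4\varepsilon/J$. Let $\mu$ be uniform within each cell. Every ball $B_\rho(s_i)$ has mass $1/N$ and contains one class, so the hypotheses of [1] hold with $c_1=c_2=1$.

The training inputs are almost surely distinct. Let $h$ take the training label at each corrupted input and agree with $c$ everywhere else. Then $h$ interpolates and has natural error $0$. Points in different cells are more than $\lambda\rho$ apart, and $\rho+\lambda\rho<3\rho$. Hence $h$ is robust at radius $\lambda\rho$ on every cell that contains no corrupted input.

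Let $Z\sim\mathrm{Bin}(m,4\varepsilon\eta)$ be the number of corrupted inputs in light cells. If $Z\le J/2$, then at least half of the light cells are robust, so $\mathcal R_{\lambda\rho}(h)\le1-2\varepsilon$. The hypothesis on $m$ implies at least one of the following two cases.

- If $m\le KN/(32\eta\varepsilon)$, then $\mathbb EZ\le J/4$. Markov's inequality gives $\mathbb P[Z\le J/2]\ge1/2>\delta$.
- If $m\le\log(1/\delta)/(8\eta\varepsilon)$, then $\mathbb P[Z=0]=(1-4\varepsilon\eta)^m>e^{-8\varepsilon\eta m}\ge\delta$. Here we used $1-x>e^{-2x}$ for $0<x\le1/2$. ∎
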